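# Feature Noise Induces Loss Discrepancy for Bayes-Optimal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Khani and Liang (2020) proved that noise applied equally to everyone's features makes linear regression perform differently on two groups. They left nonlinear predictors and nonlinear targets open. We extend their residual formulas to least squares over any closed linear space of predictors containing the affine ones. For Bayes-optimal predictors and smooth nonlinear targets, we compute all eight of their discrepancies to leading order in the difference between the groups. Our main result determines when a better predictor can escape the discrepancy. Let the noise be Gaussian, let the groups differ by a shift of $\delta$ noise standard deviations, and let $\lambda$ be the noise-to-signal ratio of the feature along the shift, which is the target. Suppose $\lambda\to0$ and $\delta\sqrt{\log(1/\lambda)}\to\theta$. If $\theta<\pi$, then for every feature distribution, in every dimension, the linear formulas are asymptotic lower bounds on the residual discrepancies of the Bayes-optimal predictors. The bounds grow with the accuracy gained over linear regression, with the optimal coefficient $\sin\theta/\theta$. If $\theta>\pi$, the statistical discrepancy can vanish or change sign.

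## 1. Introduction

A model that is accurate on average can systematically underestimate one group. Khani and Liang (2020) showed that this happens even with unlimited data, correct labels, and identical measurement quality for all individuals. If the target is $y=\beta^\top z+\alpha$ and only $x=z+u$ is observed, then under linear regression the mean residuals of the two groups differ by $(\Lambda\beta)^\top\Delta\mu$. Here $\Delta\mu$ is the difference between the group means and $\Lambda$ is a noise-to-signal matrix.

Is the linear model to blame? Once the features are noisy, the best predictor of a linear target is usually nonlinear. One might therefore hope that a richer model reduces the discrepancy. The linear analysis cannot decide this, because the Bayes-optimal predictor depends on the entire feature distribution.

We first generalize the formulas. Proposition 1 treats the residual for arbitrary groups, noise, targets and predictors, and it reduces to the formulas of Khani and Liang for linear regression. Proposition 2 gives their whole table of discrepancies for Bayes-optimal predictors and nonlinear targets. The vector $\Lambda\beta$ is replaced by a random vector, and the remainders have universal constants.

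We then compare the Bayes-optimal predictor with the linear one. Suppose the noise is Gaussian and the groups differ by a shift. Below the threshold
$$\delta\sim\frac{\pi}{\sqrt{\log(1/\lambda)}},$$
the gain in accuracy adds to the discrepancy, whatever the feature distribution. Above it, the discrepancy can disappear (Proposition 3). For log-concave features the discrepancy is positive at every shift (Proposition 4). Gaussian noise is the only noise for which the linear formula is a distribution-free lower bound at small shifts (Proposition 5).

## 2. Setup

An individual has a group $g\in\{0,1\}$, latent features $z\in\mathbb R^d$, and a target $y=f(z)$. The noise $u$ has mean zero and invertible covariance $\Sigma_u$, and is independent of $g$ and of all latent variables. We assume that $z$, $y$ and $u$ have finite second moments. With $x=z+u$, the predictor sees either $o_{-g}=x$ or $o_{+g}=(x,g)$. All results concern the population setting.

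Write $\rho_j=\mathbb P[g=j]>0$ and $k=\rho_0\rho_1$. Let $\Delta\mu$, $\Delta\Sigma$ and $\Delta\mu_y$ be the differences (group 1 minus group 0) in the mean of $z$, the covariance of $z$, and the mean of $y$. The *Bayes predictors* are $\mathbb E[y\mid x]$ and $\mathbb E[y\mid x,g]$.

The groups *differ by a shift* if $z=w+g\Delta\mu$ with $w$ independent of $g$. The law of $w$ is arbitrary. The size of the shift in units of noise is
$$\delta=(\Delta\mu^\top\Sigma_u^{-1}\Delta\mu)^{1/2}.$$
For $\delta>0$, the *aligned target* is $y=\Delta\mu^\top\Sigma_u^{-1}z/\delta$. When $d=1$, every nonconstant linear target is the aligned one up to a scalar factor and an intercept.

### 2.1 Loss Discrepancy Notions

We use the definitions of Khani and Liang, with the losses $\ell_{\rm res}=y-\hat y$ and $\ell_{\rm sq}=(y-\hat y)^2$.

**Definition 1 (Statistical loss discrepancy).** $\mathrm{SLD}=\big|\mathbb E[\ell\mid g=1]-\mathbb E[\ell\mid g=0]\big|$.

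**Definition 2 (Counterfactual loss discrepancy).** $\mathrm{CLD}=\mathbb E|L_0-L_1|$, where $L_j$ is the expected loss given $z$ when the group entering the observation is set to $j$.

We also need the direction of the discrepancy. For a predictor $h(x)$, put
$$S(h)=\mathbb E[y-h(x)\mid g=1]-\mathbb E[y-h(x)\mid g=0].$$
Thus $\mathrm{SLD}(o_{-g},\ell_{\rm res})=|S(h)|$.

## 3. Feature Noise in Linear Regression

Let $y=\beta^\top z+\alpha$ and
$$\Lambda=(\Sigma_z+\Sigma_u)^{-1}\Sigma_u,\qquad \Lambda'=(\mathbb E\operatorname{Var}[z\mid g]+\Sigma_u)^{-1}\Sigma_u .$$
The middle column of Table 1 lists Propositions 1 and 2 of Khani and Liang. The last column is proved below.

**Table 1.** Here $\Gamma=\Delta\Sigma-(\rho_1-\rho_0)\Delta\mu\Delta\mu^\top$ and $\mu_j=\mathbb E[z\mid g=j]$. The quantities $a$, $r$, $w$ and $\Delta v$ are defined in Section 4.2.

| Discrepancy | Linear regression, linear target | Bayes predictor, smooth target (leading term) |
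|---|---|---|
| $\mathrm{CLD}(o_{-g},\ell_{\rm res})$ | $0$ | $0$ |
| $\mathrm{SLD}(o_{-g},\ell_{\rm res})$ | $\lvert(\Lambda\beta)^\top\Delta\mu\rvert$ | $\lvert\mathbb E[a]^\top\Delta\mu\rvert$ |
| $\mathrm{CLD}(o_{+g},\ell_{\rm res})$ | $\lvert(\Lambda'\beta)^\top\Delta\mu\rvert$ | $\mathbb E\lvert\mathbb E[a\mid w]^\top\Delta\mu\rvert$ |
| $\mathrm{SLD}(o_{+g},\ell_{\rm res})$ | $0$ | $0$ |
| $\mathrm{CLD}(o_{-g},\ell_{\rm sq})$ | $0$ | $0$ |
| $\mathrm{SLD}(o_{-g},\ell_{\rm sq})$ | $\lvert(\Lambda\beta)^\top\Gamma\Lambda\beta\rvert$ | $\lvert\Delta v+\mathbb E[a^\top\Gamma a]\rvert$ |
| $\mathrm{CLD}(o_{+g},\ell_{\rm sq})$ | $\lvert(\Lambda'\beta)^\top\Delta\mu\rvert\,\mathbb E\lvert(\Lambda'\beta)^\top(2z-\mu_0-\mu_1)\rvert$ | $2\,\mathbb E\lvert\mathbb E[ra\mid w]^\top\Delta\mu\rvert$ |
| $\mathrm{SLD}(o_{+g},\ell_{\rm sq})$ | $\lvert(\Lambda'\beta)^\top\Delta\Sigma\,\Lambda'\beta\rvert$ | $\lvert\Delta v+\mathbb E[a^\top\Delta\Sigma\,a]\rvert$ |

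## 4. CLD and SLD Beyond Linear Regression

### 4.1 Effect of Noise on General Model Classes

Take $d=1$, $y=z$ and $u\sim\mathcal N(0,1)$. Let two groups of equal size and unit variance differ by a shift of $1/2$. Linear regression has residual SLD $8/33\approx0.242$. The next result shows that polynomial regression of any degree, and the Bayes predictor itself, have residual SLD at least $0.240$, whatever the shape of the distribution.

Let $\mathcal H$ be a closed linear space of square-integrable functions of $x$ that contains the affine functions. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, so that $\Pi y$ is the least squares predictor. Define
$$S_{\mathcal H}=S(\Pi y),\qquad R_{\mathcal H}=\mathbb E(y-\Pi y)^2,\qquad \Lambda_{\mathcal H}=I-\Sigma_u^{-1}\operatorname{Var}[z-\Pi z].$$
The subscript "lin" refers to the class of affine functions. Finally, let
$$\zeta=\frac{g-\rho_1}{k}-\Delta\mu^\top\Sigma_u^{-1}u,\qquad \varepsilon=\big\|\mathbb E[\zeta\mid x]\big\|_2 .$$
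The number $\varepsilon$ depends on neither the target nor the predictor.

**Proposition 1.**

(a) *For any target and any square-integrable $h(x)$ at $L^2$ distance $n(h)$ from the affine functions,*
$$\big|S(h)-\Delta\mu_y+\Delta\mu^\top\Sigma_u^{-1}\mathbb E[u\,h(x)]\big|\le\varepsilon\, n(h).$$

(b) *If $y=\beta^\top z+\alpha$, then*
$$\big|S_{\mathcal H}-(\Lambda_{\mathcal H}\beta)^\top\Delta\mu\big|\le\varepsilon\sqrt{R_{\rm lin}-R_{\mathcal H}} .$$
*If $g\notin\mathcal H$ is added as a regressor, the residual SLD is zero and the residual CLD equals $k|S_{\mathcal H}|/\|g-\Pi g\|_2^2\ge|S_{\mathcal H}|$.*

(c) *If the noise is Gaussian and the groups differ by a shift with $0<\delta\le1$, then $\varepsilon^2\le(\rho_1-\rho_0)^2\delta^4+\delta^6/4$. For the aligned target and every $\mathcal H$,*
$$S_{\mathcal H}\ge S_{\rm lin}-\frac{(\rho_1-\rho_0)^2\delta^3}{4}-\frac{\delta^5}{16}.$$

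The proof is in Appendix A. For the affine class, the error term in (b) is zero, and we recover the residual formulas in the middle column of Table 1. The first inequality in (b) is an equality for the Bayes predictor when $d=1$ and each group is a point mass.

### 4.2 Effect of Noise on Bayes Predictors

We now allow nonlinear targets, both losses, and groups whose covariances differ. We make three assumptions.

- The features are $z=w+t$, where $w$ is independent of $(g,t)$ and $|t|\le\kappa\le1$. The laws of $w$ and of $t$ given $g$ are otherwise arbitrary.
- The noise has density $e^{-U}$, with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le1$. After a linear change of coordinates, this covers Gaussian noise and noise with independent logistic or finite-variance Student coordinates.
- The target function $f\in C^2$ has bounded gradient and Hessian.

Put $x^\circ=w+u$ and
$$r=f(w)-\mathbb E[f(w)\mid x^\circ],\qquad a=\mathbb E[\nabla f(w)+r\,\nabla U(u)\mid x^\circ].$$
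For a fixed vector $t$, let $v(t)=\mathbb E\operatorname{Var}[f(w+t)\mid x^\circ]$. Set $\Delta v=\mathbb E[v(t)\mid g=1]-\mathbb E[v(t)\mid g=0]$. The scale of the target is measured by
$$M=\sup|\nabla f|+\sup\|\nabla^2f\|_{\rm op}+\|r\|_4,$$
which we assume finite.

**Proposition 2.** *The discrepancies of the Bayes predictors are given by the last column of Table 1. The zero entries are exact. The two entries for $\mathrm{SLD}(\cdot,\ell_{\rm sq})$ have error $O(M^2\kappa^3)$. The nonzero residual entries have error $O(M\kappa^2)$, and $\mathrm{CLD}(o_{+g},\ell_{\rm sq})$ has error $O(M^2\kappa^2)$. All implied constants are universal.*

Appendix B contains the proof. For Gaussian noise and a linear target,
$$a=\big(I-\Sigma_u^{-1}\operatorname{Var}[w\mid x^\circ]\big)\beta,\qquad \Delta v=0 .$$
So the noise-to-signal matrix varies with the observation. If $w$ is also Gaussian, it is the constant $(\Sigma_w+\Sigma_u)^{-1}\Sigma_u$.

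Nonlinear targets bring a new effect, since
$$\Delta v=2\,\mathbb E[r\nabla f(w)]^\top\Delta\mu+O(M^2\kappa^2).$$
A difference in means can then cause a first-order discrepancy in squared error, even between groups of equal size and covariance.

## 5. Persistence of the Linear Discrepancy

The bounds of Section 4 have additive errors, which can exceed the discrepancy itself when the noise-to-signal ratio is small. We now prove multiplicative bounds and find their exact range.

In Propositions 3 and 4, the noise is Gaussian, the groups differ by a shift, and the target is aligned. Define
$$\lambda=\delta^{-2}\,\Delta\mu^\top(\Sigma_w+\Sigma_u)^{-1}\Delta\mu\in(0,1],$$
which equals $\Lambda'$ when $d=1$. By Table 1, linear regression has the residual discrepancies
$$\mathrm{CLD}_{\rm lin}=\delta\lambda,\qquad S_{\rm lin}=\frac{\delta\lambda}{1+k\delta^2\lambda}.$$

Write $S$ for $S(\mathbb E[y\mid x])$, and $\mathrm{CLD}$ for the residual CLD of $\mathbb E[y\mid x,g]$. With group information, linear regression has squared error $1-\lambda$. Let $1-J$ be the squared error of $\mathbb E[y\mid x,g]$. Then $G=J-\lambda\ge0$ is the accuracy gained by leaving the linear class. Put $\operatorname{sinc}\theta=\sin\theta/\theta$, with $\operatorname{sinc}0=1$.

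**Proposition 3 (main result).**

(a) *There is a universal $C$ such that, for $\delta\le1$, both $|S-\delta J|$ and $\delta J-\mathrm{CLD}$ are at most*
$$C\,\delta J\,\big(\delta+\delta^2\log(2/J)\big).$$

*In (b) and (c), consider sequences of instances with $\lambda\to0$ and $\delta\sqrt{\log(1/\lambda)}\to\theta$.*

(b) *If $\theta<\pi$, then for arbitrary dimensions, group sizes and laws of $w$,*
$$\min\{S,\mathrm{CLD}\}\ \ge\ (1-o(1))\,\delta\,(\lambda+G\operatorname{sinc}\theta).\tag{1}$$
*For every $\theta\in(0,\pi)$ and $c>0$, there is a one-dimensional sequence with $G/\lambda\to c$ along which both $S$ and $\mathrm{CLD}$ are asymptotic to the right side of (1).*

(c) *For every $\theta>\pi$, there is a one-dimensional sequence with $S/S_{\rm lin}\to-\infty$, and another with $S=0$. If $\theta<2\pi$, the second can be chosen so that also $\mathrm{CLD}/\mathrm{CLD}_{\rm lin}\to0$.*

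*The examples in (b) and (c) exist for any prescribed group sizes.*

The proof is in Appendix C. Below the threshold, the Bayes predictors retain the full linear discrepancy $\delta\lambda$, plus a further amount proportional to their gain in accuracy. Just above it, the SLD without group information and the CLD with group information can both be negligible.

The constant $\pi$ has a simple interpretation. A ripple of frequency $\xi$ in the feature distribution survives the noise with amplitude about $e^{-\xi^2/2}$. Its contribution to $S$ is of order $\xi e^{-\xi^2}\sin(\xi\delta)$. This can outweigh $\delta\lambda$ only for $\xi^2$ up to about $\log(1/\lambda)$, and it can be negative only if $\xi\delta>\pi$. The work in the proof is to show that no other distribution removes the discrepancy sooner.

Log-concave distributions have no such threshold. Let $H$ denote Shannon entropy.

**Proposition 4.** *If $w$ is log-concave, then for every $\delta>0$ and every dimension,*
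$$\mathrm{CLD}\ge\frac{\delta\lambda}{4+\delta^2\lambda},\qquad S\ge\frac{H(g\mid x)}{H(g)}\cdot\frac{\delta\lambda}{4+\delta^2\lambda}.$$

The entropy ratio is the fraction of the uncertainty about the group that remains after seeing $x$. The proof is in Appendix D.

Finally, the Gaussian assumption on the noise is necessary for the comparison with linear regression (Appendix E).

**Proposition 5.** *Let $d=1$ and $y=z=w+g\Delta\mu$, with $w$ independent of $g$. Then $\liminf_{\Delta\mu\downarrow0}S/S_{\rm lin}\ge1$ holds for every law of $w$ if and only if the noise is Gaussian.*

## 6. Related Work and Discussion

The closest work is Khani and Liang (2020). Besides the formulas in Table 1, they observe that the Bayes predictor depends on the feature distribution. Their formulas, including those for general noise, concern linear predictors. We know of no earlier distribution-free comparison between their discrepancies and those of the Bayes predictors.

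Shrinkage toward a mean underlies the theory of statistical discrimination (Phelps, 1972; Aigner and Cain, 1977). Lazar Reich (2021) shows that the resulting disparities persist for a decision maker who does not see the group. Escudé et al. (2025) go beyond the linear-Gaussian model and ask when more information narrows a pay gap. We keep the information fixed and vary the predictor. Fuster et al. (2022) find that flexible models can increase disparity in credit markets. Hounzinhin et al. (2026) represent group gaps as inner products, as we do in Appendix A, in order to price the removal of a gap in *predictions*. Our gaps are in *residuals*.

Several of our tools are known. We use Tweedie's formula (Efron, 2011), the Frisch–Waugh–Lovell identity, and Prékopa's theorem. The log-convexity of Fisher information in Lemma 1 is due to Ledoux, Nair and Wang (2021). Lemma 4 is a standard Hellinger form of the Cramér–Rao inequality. Truncating Gaussian mixtures at a logarithmic frequency scale is familiar from empirical Bayes theory (Jiang and Zhang, 2009). Here we need such a truncation for the square root of the density, with error small relative to the Fisher information and with the exact constant.

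**Assumptions on the groups and the target.** Some relation between the groups is needed for a lower bound such as (1). Let $d=1$ and $y=z$, and suppose $\mathbb P[g=1\mid z]$ is affine in $z$. Its slope is then $k\Delta\mu/\Sigma_z$, so
$$S_{\mathcal H}=k^{-1}\mathbb E[(z-\Pi z)g]=\Delta\mu\,R_{\mathcal H}/\Sigma_z .$$
For these groups, accuracy reduces the discrepancy.

When $d>1$, some condition on the target is needed as well. The vectors $\Lambda_{\mathcal H}^\top\Delta\mu$ and $\Lambda^\top\Delta\mu$ need not be parallel, and $\beta$ can be orthogonal to the first alone.

## 7. Conclusion and Future Work

The discrepancy caused by feature noise survives the removal of the linearity assumptions. For shifted groups under Gaussian noise, the optimal predictor has at least the linear residual discrepancy, asymptotically, up to the sharp threshold $\pi/\sqrt{\log(1/\lambda)}$.

For squared error, our results are expansions in the size of the group difference, and we have not proved an analogue of the threshold. That question remains open, as do observation functions other than additive noise.

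## References

- Aigner, D. and Cain, G. (1977). Statistical theories of discrimination in labor markets. *ILR Review*.
- Efron, B. (2011). Tweedie's formula and selection bias. *JASA*.
- Escudé, M., Onuchic, P., Sinander, L. and Valenzuela-Stookey, Q. (2025). Misperception and informativeness in statistical discrimination. arXiv:2508.20053.
- Fuster, A., Goldsmith-Pinkham, P., Ramadorai, T. and Walther, A. (2022). Predictably unequal? The effects of machine learning on credit markets. *Journal of Finance*.
- Hounzinhin, S. B., Ratnani, A. and El Akri, A. (2026). Hiding a gap does not close it. arXiv:2611.16100.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*.
- Khani, F. and Liang, P. (2020). Feature noise induces loss discrepancy across groups. *ICML*. arXiv:1911.09876.
- Lazar Reich, C. (2021). Affirmative action vs. affirmative information. arXiv:2102.10019.
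- Ledoux, M., Nair, C. and Wang, Y. N. (2021). Log-convexity of Fisher information along heat flow. *ISIT*.
- Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review*.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.

## Appendix A. Proposition 1

**(a)** For any integrable $Y$, the difference of its group means is $\mathbb E[(g-\rho_1)Y]/k$. Hence $\mathbb E\zeta=0$ and $\mathbb E[\zeta x]=\Delta\mu-\Delta\mu=0$. So $\zeta$ is orthogonal to the affine functions of $x$. Also,
$$S(h)=\Delta\mu_y-\Delta\mu^\top\Sigma_u^{-1}\mathbb E[uh]-\mathbb E[\zeta h].$$
In the last term, subtract from $h$ its affine projection and replace $\zeta$ by $\mathbb E[\zeta\mid x]$. Cauchy–Schwarz gives (a).

**(b)** The vector $e=z-\Pi z$ has mean zero and is orthogonal to $x$ and to $\Pi z$. Since $\mathbb E[uz^\top]=0$,
$$\mathbb E[u(\Pi z)^\top]=-\mathbb E[ue^\top]=\mathbb E[ze^\top]=\operatorname{Var}[e].$$
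By Pythagoras, $n(\Pi y)^2=R_{\rm lin}-R_{\mathcal H}$. Substituting both facts into (a) proves the inequality.

When $g$ is a regressor, the residual is orthogonal to $1$ and $g$, so the residual SLD is zero. The coefficient of $g$ is
$$\frac{\mathbb E[(y-\Pi y)g]}{\|g-\Pi g\|_2^2}=\frac{kS_{\mathcal H}}{\|g-\Pi g\|_2^2}.$$
Its absolute value is the residual CLD, and $\|g-\Pi g\|_2^2\le\operatorname{Var}[g]=k$.

For the affine class, $\operatorname{Var}[e]=\Sigma_u\Sigma_x^{-1}\Sigma_z$, so $\Lambda_{\mathcal H}=\Lambda$. Moreover $\|g-\Pi g\|_2^2=k(1-k\Delta\mu^\top\Sigma_x^{-1}\Delta\mu)$. The Sherman–Morrison formula then turns the coefficient into $(\Lambda'\beta)^\top\Delta\mu$.

If $d=1$ and each group is a point mass, then $\mathbb E[y\mid x]$ and $\mathbb E[\zeta\mid x]$ are both multiples of $\mathbb E[g\mid x]$ modulo affine functions. Cauchy–Schwarz is then an equality.

**(c)** Change coordinates so that $\Sigma_u=I$ and $\Delta\mu=\delta e_1$. Put $V=(g-\rho_1)\delta+u_1$. The observation $x$ is a function of $(V,w,u_2,\dots,u_d)$, and $(w,u_2,\dots,u_d)$ is independent of $(\zeta,V)$. Therefore $\varepsilon\le\|\mathbb E[\zeta\mid V]\|_2$.

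Let $\gamma$ be the standard normal density. Put $\gamma_j=\gamma(\cdot-m_j)$ with $m_0=-\rho_1\delta$ and $m_1=\rho_0\delta$, and let $\bar\gamma=\rho_0\gamma_0+\rho_1\gamma_1$. Bayes' rule and the AM–GM inequality give
$$\mathbb E[\zeta\mid V]=\frac{\gamma_1-\gamma_0+\delta\bar\gamma'}{\bar\gamma}(V),\qquad \bar\gamma\ge\gamma_0^{\rho_0}\gamma_1^{\rho_1}=e^{-k\delta^2/2}\gamma .$$

Use the Hermite expansion $\gamma(\cdot-m)=\gamma\sum_n m^n\mathrm{He}_n/n!$. The numerator becomes $\gamma\sum_{n\ge1}c_n\mathrm{He}_n/n!$, where
$$c_n=m_1^n-m_0^n-n\delta(\rho_0m_0^{n-1}+\rho_1m_1^{n-1}).$$
Thus $c_1=0$ and $c_2=(\rho_0-\rho_1)\delta^2$. For $n\ge3$,
$$|c_n|\le\delta^n\big(\rho_0^n+\rho_1^n+n\rho_0\rho_1^{n-1}+n\rho_1\rho_0^{n-1}\big)\le\delta^n,$$
because the four summands are distinct terms of a binomial distribution. Orthogonality and $\delta\le1$ yield
$$\varepsilon^2\le e^{1/8}\sum_n\frac{c_n^2}{n!}\le e^{1/8}\Big[\tfrac12(\rho_1-\rho_0)^2\delta^4+(e-\tfrac52)\delta^6\Big]\le(\rho_1-\rho_0)^2\delta^4+\frac{\delta^6}4 .$$

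The aligned target is $z_1$, so $(\Lambda_{\mathcal H}\beta)^\top\Delta\mu=\delta(1-R_{\mathcal H})$. With $q=R_{\rm lin}-R_{\mathcal H}$, part (b) gives
$$S_{\mathcal H}-S_{\rm lin}\ge\delta q-\varepsilon\sqrt q\ge-\frac{\varepsilon^2}{4\delta}.\qquad\blacksquare$$

## Appendix B. Proposition 2

We write $O_q(b)$ for a random variable whose $L^q$ norm is at most $C_qb$, where $C_q$ depends only on $q$.

The Hessian bound gives $e^{-U(u-s)}\ge e^{-U(u)+s^\top\nabla U(u)-|s|^2/2}$. Integrating over $u$ shows that $\mathbb E e^{s^\top\nabla U(u)}\le e^{|s|^2/2}$ for every $s$. Put $W_s=e^{U(u)-U(u+s)}$. Since $|\log W_s+s^\top\nabla U(u)|\le|s|^2/2$, for $|s|\le2\kappa$ and every finite $q$ we have
$$s^\top\nabla U(u)=O_q(\kappa),\qquad W_s=1-s^\top\nabla U(u)+O_q(\kappa^2),\qquad W_s^{-1}=O_q(1).\tag{2}$$

Let $Q$ be a law on the ball of radius $\kappa$, with mean $\bar t$. Let $h_Q$ be the Bayes predictor when the latent features are $w+t'$ with an independent $t'\sim Q$. Put $h^\circ=\mathbb E[f(w)\mid x^\circ]$. For a fixed $t$ in the same ball, Bayes' rule gives $h_Q(x^\circ+t)-h^\circ=N/D$, where
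$$N=\int\mathbb E\big[(f(w+t')-h^\circ)W_{t-t'}\mid x^\circ\big]\,dQ(t'),\qquad D=\int\mathbb E[W_{t-t'}\mid x^\circ]\,dQ(t').$$

Now $f(w+t')-h^\circ=r+\nabla f(w)^\top t'+O_\infty(M\kappa^2)$ and $\mathbb E[r\mid x^\circ]=0$. By (2) and Hölder's inequality,
$$N=\mathbb E[\nabla f(w)\mid x^\circ]^\top\bar t-\mathbb E[r\nabla U(u)\mid x^\circ]^\top(t-\bar t)+O_3(M\kappa^2),$$
and $N=O_3(M\kappa)$. Jensen's inequality and (2) give $D^{-1}=O_{12}(1)$ and $D=1+O_{12}(\kappa)$. Hence $D^{-1}=1+O_6(\kappa)$, and $N/D=N+O_2(M\kappa^2)$. Expanding $f(w+t)$ as well, we obtain
$$\mathbb E[f(w+t)\mid x^\circ]-h_Q(x^\circ+t)=a^\top(t-\bar t)+O_2(M\kappa^2),\tag{3}$$
where $a^\top(t-\bar t)=O_2(M\kappa)$.

Conditioning on $(g,t)$ does not change the law of $(w,u)$. By (3) and Pythagoras, the predictor $h_Q$ therefore satisfies
$$\begin{aligned}\mathbb E[\ell_{\rm res}\mid g,t]&=\mathbb E[a]^\top(t-\bar t)+O(M\kappa^2),\\ \mathbb E[\ell_{\rm sq}\mid g,t]&=v(t)+(t-\bar t)^\top\mathbb E[aa^\top](t-\bar t)+O(M^2\kappa^3).\end{aligned}$$

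For $o_{-g}$, take $Q$ to be the law of $t$. Then
$$\mathbb E[(t-\bar t)(t-\bar t)^\top\mid g=j]=\operatorname{Var}[t\mid g=j]+\rho_{1-j}^2\Delta\mu\Delta\mu^\top,$$
and the difference of these two matrices is $\Gamma$. For $o_{+g}$, take $Q$ to be the law of $t$ in the individual's group. The difference is then $\Delta\Sigma$. This proves the nonzero SLD entries.

Let $h_0$ and $h_1$ be the Bayes predictors of the two groups. Equation (3) gives
$$h_1(x)-h_0(x)=a^\top\Delta\mu+O_2(M\kappa^2),\qquad y-h_j(x)=r+O_2(M\kappa).$$
Consequently,
$$(y-h_0)^2-(y-h_1)^2=2r\,a^\top\Delta\mu+O_1(M^2\kappa^2).$$
Conditioning on $(w,t)$ averages over $u$ alone. It turns $h_1-h_0$ and the last expression into $L_0-L_1$ for the respective losses. Taking $L^1$ norms proves the nonzero CLD entries.

The zero entries hold because $o_{-g}$ does not involve $g$, and because $\mathbb E[y-h_g(x)\mid g]=0$. $\blacksquare$

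## Appendix C. Proposition 3

Change coordinates so that $u\sim\mathcal N(0,I)$, $\Delta\mu=\delta e_1$ and $y=z_1$. A prime on a function of $x$ denotes $\partial/\partial x_1$. Let $p$ be the density of $w+u$, and put
$$p_0=p,\qquad p_1=p(\cdot-\delta e_1),\qquad \bar p=\rho_0p_0+\rho_1p_1,$$
$$\psi=-p'/p,\qquad \varphi=\sqrt p,\qquad l=\log(p_1/p_0).$$

By Tweedie's formula, the Bayes predictors are $x_1+\bar p'/\bar p$ and $h_g(x)=x_1-\psi(x-g\delta e_1)$. Since $\psi(w+u)=\mathbb E[u_1\mid w+u]$, we have $J=\int p\psi^2=4\|\varphi'\|_2^2$. Also $h_1-h_0=l'$. Hence
$$S=\int(p_0-p_1)\frac{\bar p'}{\bar p}=\int\frac{p_0p_1}{\bar p}\,l',\qquad \mathrm{CLD}\ge S_+:=\int\bar p\,l'.\tag{4}$$
For the second form of $S$, use $p_0-p_1=(p_0-\bar p)/\rho_1$ and $\int\bar p'=\int p_0'=0$ to write $S=\rho_1^{-1}\int p_0\,(\log(\bar p/p_0))'$.

Let $\hat\varphi$ be the unitary Fourier transform. Let $\nu$ be the first-coordinate marginal of the measure $4\xi_1^2|\hat\varphi(\xi)|^2d\xi$. It has total mass $J$. By Plancherel's theorem,
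$$S_*:=\int\sqrt{p_0p_1}\,l'=4\int\varphi(x)\,\varphi'(x-\delta e_1)\,dx=\delta\int\operatorname{sinc}(\delta\xi)\,d\nu(\xi).\tag{5}$$
We show that $S$ and $S_+$ are close to $S_*$, and then locate the mass of $\nu$.

### C.1 Four lemmas

For $\tau>0$, let $q_\tau$ be the density of $X_\tau=w+(\sqrt\tau u_1,u_2,\dots,u_d)$. Put $\psi_\tau=-q_\tau'/q_\tau$ and $J(\tau)=\int q_\tau\psi_\tau^2$. Thus $q_1=p$, $J(1)=J$ and $\partial_\tau q_\tau=q_\tau''/2$.

**Lemma 1.** *For $n\ge1$,*
$$\int q_\tau\psi_\tau^{2n}\le\frac{2n-1}{\tau}\int q_\tau\psi_\tau^{2n-2}.$$
*Moreover $\psi_\tau'\le1/\tau$, and $\log J(\tau)$ is convex in $\tau$.*

*Proof.* We drop the subscript and take expectations under $q_\tau$. We have
$$\psi=\tau^{-1/2}\,\mathbb E[u_1\mid X_\tau],\qquad \psi'=\tau^{-1}\big(1-\operatorname{Var}[u_1\mid X_\tau]\big).$$
Every derivative of $\psi$ is a polynomial in posterior moments of $u_1$. So it has moments of all orders, locally uniformly in $\tau$. This justifies differentiation under the expectation, and the identity $\mathbb EF'=\mathbb E[\psi F]$ for polynomials $F$ in $\psi$ and its derivatives. The choice $F=\psi^{2n-1}$ gives the moment bound.

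Log-convexity in dimension one is the theorem of Ledoux, Nair and Wang (2021). We include a verification that covers our directional version. From $\partial_\tau\psi=\frac12\psi''-\psi\psi'$ and $\frac{d}{d\tau}\mathbb EF=\mathbb E[\partial_\tau F+\frac12F'']$, we get
$$\dot J=-\mathbb E\psi'^2,\qquad \ddot J=\mathbb E[\psi''^2+2\psi'^3].$$
Apply $\mathbb EF'=\mathbb E[\psi F]$ with $F=\psi^3$, $\psi\psi'$, $\psi^5$, $\psi^3\psi'$ and $\psi\psi'^2$. For every real $c$, these five identities give
$$\ddot J+2c\dot J+c^2J=\mathbb E\big(\psi''-2\psi\psi'+\tfrac13\psi^3+c\psi\big)^2+\tfrac1{45}\mathbb E\psi^6\ge0 .$$
Hence $\dot J^2\le J\ddot J$. $\square$

**Lemma 2.** *If $\delta\le1$, then $|S-S_*|+|S_+-S_*|\le C\delta^2J$.*

*Proof.* We first claim that
$$\int p(x+se_1)\,|\psi(x)|^3\,dx\le CJ\qquad\text{for }|s|\le1.\tag{6}$$
Put $\tilde x=x+se_1$. Since $(-\log p)''\le1$, Taylor's formula at $\tilde x$ gives $p(\tilde x)\le p(x)e^{|\psi(\tilde x)|+1/2}$. Treating the cases $|\psi(\tilde x)|>|\psi(x)|$ and $|\psi(\tilde x)|\le|\psi(x)|$ separately, we find
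$$p(\tilde x)|\psi(x)|^3\le p(\tilde x)|\psi(\tilde x)|^3+p(x)|\psi(x)|^3e^{|\psi(x)|+1/2}.$$
Lemma 1 gives $\int p\psi^{2n}\le(2n-1)!!\,J$, and so $\int p\,(\cosh2\psi-1)\le(e^2-1)J$. Since $|\psi|^3e^{|\psi|}\le C(\cosh2\psi-1)$, the claim follows.

By (4), each of $S$ and $S_+$ has the form $\int p_0\,b(l)\,l'$, with
$$b(l)=\frac{e^l}{\rho_0+\rho_1e^l}\qquad\text{or}\qquad b(l)=\rho_0+\rho_1e^l .$$
Both functions lie between $1$ and $e^l$. Hence $|b(l)-e^{l/2}|\le\frac12|l|\max(1,e^l)$. The primitive $F(l)=\int_0^l(b(s)-e^{s/2})\,ds$ therefore satisfies $|F(l)|\le\frac14l^2\max(1,e^l)$. Integrating by parts bounds the difference from $S_*$:
$$\Big|\int p_0\,(F(l))'\Big|=\Big|\int p_0\,\psi\,F(l)\Big|\le\frac14\int(p_0+p_1)\,|\psi|\,l^2 .$$

Finally, $l(x)=\int_0^\delta\psi(x-se_1)\,ds$. By (6) and Minkowski's inequality, the norms of $\psi$ and $l/\delta$ in $L^3(p_0+p_1)$ are at most $CJ^{1/3}$. Hölder's inequality gives the bound $C\delta^2J$. Estimate (6) also supplies the integrability needed for the integration by parts. $\square$

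**Lemma 3 (high frequencies).** *Let $\tau_0\in(0,\frac12]$ and $\eta\in(0,\frac12)$, and put*
$$K=\frac{\log(1/(\tau_0J))}{1-\tau_0}.$$
*If $\Omega>0$ and $(1-2\eta)\Omega^2\ge K$, then*
$$\nu(|\xi|>\Omega)\le\frac{4J}{\tau_0\eta^2\Omega^2}.$$

*Proof.* By Lemma 1, $J(\tau_0)\le1/\tau_0$. Log-convexity then gives
$$J(\tau)\le Je^{K(1-\tau)}\qquad\text{for }\tau_0\le\tau\le1.$$
The function $\varphi_\tau=\sqrt{q_\tau}$ solves
$$\partial_\tau\varphi_\tau=\tfrac12\varphi_\tau''+N_\tau,\qquad N_\tau=\tfrac18\psi_\tau^2\varphi_\tau .$$
Lemma 1 with $n=2$ gives $\|N_\tau\|_2\le\frac18\sqrt{3J(\tau)/\tau_0}$. The map $\tau\mapsto\varphi_\tau$ is continuous in $L^2$ by Scheffé's lemma. So Duhamel's formula holds in $L^2$:
$$\hat\varphi=e^{-(1-\tau_0)\xi_1^2/2}\,\hat\varphi_{\tau_0}+\int_0^{1-\tau_0}e^{-s\xi_1^2/2}\,\hat N_{1-s}\,ds .$$

Multiply by $2\xi_1$ and take the $L^2$ norm over $\{|\xi_1|>\Omega\}$. On this set $\xi_1^2-K\ge2\eta\xi_1^2$, so
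$$\sqrt{\frac{\nu(|\xi|>\Omega)}{J}}\le e^{-\eta(1-\tau_0)\Omega^2}+\frac14\sqrt{\frac3{\tau_0}}\int_0^\infty\sup_{\xi\ge\Omega}\xi e^{-\eta s\xi^2}\,ds .$$
The supremum is at most $(e\eta s)^{-1/2}e^{-\eta s\Omega^2/2}$, whose integral is $\sqrt{2\pi/e}\,/(\eta\Omega)$. Each of the two terms on the right is therefore at most $1/(\sqrt{\tau_0}\,\eta\Omega)$. $\square$

**Lemma 4 (low frequencies).** *For every $s>0$,*
$$\|\varphi-\varphi(\cdot-se_1)\|_2^2\ge\frac{s^2\lambda}{4+s^2\lambda}.$$
*In particular, $\int\operatorname{sinc}^2(\xi/2)\,d\nu\ge\lambda/(1+\lambda/4)$.*

*Proof.* Let $Y(x)=\lambda^{-1}e_1^\top(\Sigma_w+I)^{-1}(x-\mathbb Ew)-s/2$, and put $\tilde\varphi=\varphi(\cdot-se_1)$. Under $\varphi^2$ and $\tilde\varphi^2$, the variable $Y$ has variance $1/\lambda$ and means $-s/2$ and $s/2$ respectively. Hence
$$s=\int Y\,(\tilde\varphi-\varphi)(\tilde\varphi+\varphi)\le2\,\|\tilde\varphi-\varphi\|_2\sqrt{1/\lambda+s^2/4}.$$
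The last assertion is the case $s=1$, by Plancherel's theorem. $\square$

### C.2 Part (a)

Apply Lemma 3 with $\tau_0=\frac12$, $\eta=\frac14$ and $\Omega^2=4\log(2/J)+1/\delta$. Since $0\le1-\operatorname{sinc}s\le\min(s^2/6,2)$, equation (5) gives
$$0\le J-S_*/\delta\le\tfrac16\delta^2\Omega^2J+2\,\nu(|\xi|>\Omega)\le CJ\big(\delta+\delta^2\log(2/J)\big).$$
Lemma 2 and (4) complete the proof.

### C.3 The lower bound in part (b)

Note that $\delta\to0$. Fix $\theta_1\in(\theta,\pi)$, and put $\Omega=\theta_1/\delta$ and $c_1=\operatorname{sinc}\theta_1>0$. Choose $\tau_0$ and $\eta$ so small that
$$(1-2\eta)(1-\tau_0)\,\theta_1^2>\theta^2 .$$
Since $J\ge\lambda$, the hypothesis of Lemma 3 eventually holds. Hence $\nu(|\xi|>\Omega)=O(\delta^2J)$.

Let $m(\xi)=\operatorname{sinc}^2(\xi/2)\le\min(1,4/\xi^2)$. For $|\xi|\le\Omega$ we have $\operatorname{sinc}(\delta\xi)\ge c_1$, and so
$$\operatorname{sinc}(\delta\xi)-c_1\ge(\operatorname{sinc}(\delta\xi)-c_1)\,m(\xi)\ge(1-c_1)\,m(\xi)-\tfrac23\delta^2 .$$
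For $|\xi|>\Omega$, the inequality between the outer terms fails by at most $2$. Integrating against $\nu$ and using Lemmas 2 and 4,
$$\frac{\min\{S,S_+\}}{\delta}\ge c_1J+\frac{(1-c_1)\lambda}{1+\lambda/4}-O(\delta J)=\lambda+c_1G-o(J).$$
Since $\lambda+c_1G\ge c_1J$, the right side is $(1-o(1))(\lambda+c_1G)$. Moreover,
$$\lambda+c_1G\ge\frac{c_1}{\operatorname{sinc}\theta}\,(\lambda+G\operatorname{sinc}\theta).$$
Letting $\theta_1\downarrow\theta$ proves (1).

### C.4 The examples in parts (b) and (c)

Fix $\theta>0$ and take $d=1$. Let $s\to\infty$, and put $L=\log s^2$, $\delta=\theta/\sqrt L$ and $b=1-s^{-2}$. Let $\xi$ be a parameter such that $\xi\delta$ stays in a fixed compact subset of $(0,\infty)$. All estimates below are uniform in such $\xi$ and in the group sizes.

Let $w$ be supported on the lattice $(2\pi b/\xi)\mathbb Z$, with weights proportional to $e^{-w^2/(2bs^2)}$. By Riemann summation, $\operatorname{Var}[w]\sim s^2$. Hence $\lambda\sim s^{-2}$ and $\delta\sqrt{\log(1/\lambda)}\to\theta$.

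Completing the square and applying Poisson summation gives
$$p(x)\propto e^{-x^2/(2s^2)}\,\Theta(x),\qquad \Theta(x)=1+2\sum_{n\ge1}\alpha^{n^2}\cos(n\xi x),$$
where $\alpha=e^{-\xi^2/(2b)}\sim e^{-\xi^2/2}$. Thus $\psi(x)=x/s^2-\Theta'/\Theta$. The function $-\Theta'/\Theta$ is odd and periodic, and equals $2\alpha\xi\sin\xi x+O(\alpha^2\xi)$. So its first sine coefficient is $2\alpha\xi(1+O(\alpha))$, and the others are $O(\alpha^2\xi)$.

Averaging over $u$ multiplies the $n$th coefficient by $e^{-n^2\xi^2/2}$. With $\Psi(z)=\mathbb E\psi(z+u)$ and $B=2\xi e^{-\xi^2}$, we obtain, uniformly in $z$,
$$\Psi(z)=z/s^2+B(\sin\xi z+o(1)),\qquad \Psi'(z)=s^{-2}+B\xi(\cos\xi z+o(1)).$$

Since $\xi w/b\in2\pi\mathbb Z$ and $\mathbb E|\xi w-\xi w/b|=O(\sqrt L/s)$, the phase $\xi w$ tends to $0$ modulo $2\pi$ in probability. Hence
$$J=\mathbb E\Psi'(w)=s^{-2}+B\xi(1+o(1)).$$
Also, $L_0-L_1=\Psi(z)-\Psi(z-\delta)$, where $z=w$ in group 0 and $z=w+\delta$ in group 1. Put
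$$T=\delta/s^2+B\sin(\xi\delta).$$
In either group, $L_0-L_1=T+o(B)$ in $L^1$. In particular $S_+=T+o(B)$. Lemma 2 now gives
$$\mathrm{CLD}=|T|+o(B),\qquad S=T+o(\delta/s^2+B).\tag{7}$$

*Equality in (1).* Let $\theta<\pi$, and take the large solution $\xi$ of $B\xi=c/s^2$. Then $\xi^2\sim L$, $\xi\delta\to\theta$ and $G/\lambda\to c$. By (7), both $S$ and $\mathrm{CLD}$ are asymptotic to $\delta\lambda(1+c\operatorname{sinc}\theta)$.

*Reversal.* Let $\theta>\pi$. Fix $\theta_-\in(\pi,\min(\theta,2\pi))$ and take $\xi=\theta_-/\delta$. Then $B=2\xi s^{-2\theta_-^2/\theta^2}\gg\delta/s^2$ and $\sin\theta_-<0$. So $S/(\delta\lambda)\to-\infty$.

*Vanishing.* For fixed large $s$, the function $\Theta$ lies in $[\frac12,\frac32]$ and $\Theta'$ is bounded. So $S$ is continuous in $\xi$, by (4) and dominated convergence. At $\xi=\pi/(2\delta)$, equation (7) gives $S>0$. Hence $S=0$ for some $\xi$ between $\pi/(2\delta)$ and $\theta_-/\delta$.

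If $\theta<2\pi$, fix $\theta_+\in(\theta,2\pi)$. At $\xi=\theta_+/\delta$ we have $B\ll\delta/s^2$, so $S>0$. We may therefore choose the zero of $S$ with $\xi\delta\in[\theta_-,\theta_+]$. On this interval $\sin(\xi\delta)$ is negative and bounded away from zero. So $S=0$ and (7) force $B=O(\delta/s^2)$, and then $T=o(\delta/s^2)$. It follows that $\mathrm{CLD}=o(\delta\lambda)$. $\blacksquare$

## Appendix D. Proposition 4

We keep the notation of Appendix C. Prékopa's theorem (1973) states that integrating out some of the variables of a log-concave function leaves a log-concave function. In particular $p$ is log-concave, so $0\le\psi'\le1$. Put $A=\|\sqrt{p_0}-\sqrt{p_1}\|_2^2$. Lemma 4 gives
$$A\ge\frac{\delta^2\lambda}{4+\delta^2\lambda}.$$
We use the standard bound $\mathrm{KL}(q\|\tilde q)\ge\|\sqrt q-\sqrt{\tilde q}\|_2^2$.

**CLD.** Monotonicity of $\psi$ in $x_1$ gives $\delta\psi(x-\delta e_1)\le l(x)\le\delta\psi(x)$. Since $l'(x)=\psi(x)-\psi(x-\delta e_1)$ and $\int p\psi=0$,
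$$\delta\int p_0\,l'\ge-\int p_0\,l=\mathrm{KL}(p_0\|p_1),\qquad \delta\int p_1\,l'\ge\int p_1\,l=\mathrm{KL}(p_1\|p_0).$$
Therefore $\mathrm{CLD}\ge S_+\ge A/\delta$.

**SLD.** Regard the conditional entropy as a function of the shift:
$$E(\delta)=H(g\mid x)=\int\Phi(\rho_0p_0,\rho_1p_1)\,dx,$$
where
$$\Phi(b,c)=b\log\Big(1+\frac cb\Big)+c\log\Big(1+\frac bc\Big)=\int_0^b\!\!\int_0^c\frac{ds\,dt}{s+t}.$$
Passing to logarithmic variables in the double integral gives
$$E(\delta)=\iiint\frac{\mathbf 1\{s\le\log(\rho_0p(x)),\ t\le\log(\rho_1p(x-\delta e_1))\}}{e^{-s}+e^{-t}}\,ds\,dt\,dx .$$
The integrand is jointly log-concave in $(s,t,x,\delta)$. So $E$ is log-concave.

Differentiating and integrating by parts,
$$\frac{dE}{d\delta}=-\rho_1\int p_1'\log\frac{\bar p}{\rho_1p_1}=\rho_1\int p_1\frac{\bar p'}{\bar p}=-kS .$$
To justify the differentiation, use $\log(1+s)\le\sqrt s$. This bounds the first integrand by a constant times $\varphi(x)|\varphi'(x-\delta e_1)|$, which is continuous in $\delta$ as an element of $L^1$.

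Concavity of $\log E$ now gives
$$k\delta S\ge E(\delta)\log\frac{E(0)}{E(\delta)}\ge\frac{E(\delta)}{E(0)}\big(E(0)-E(\delta)\big).$$
Finally, $E(0)=H(g)$ and
$$E(0)-E(\delta)=\sum_j\rho_j\,\mathrm{KL}(p_j\|\bar p)\ge\sum_j\rho_j\|\sqrt{p_j}-\sqrt{\bar p}\|_2^2\ge kA .$$
Combining the last two displays with the bound on $A$ proves the claim. $\blacksquare$

## Appendix E. Proposition 5

If the noise is Gaussian, Proposition 3(a) gives $S/S_{\rm lin}\to J/\lambda\ge1$.

Otherwise, take $w\sim\mathcal N(0,1)$. Let $p_j$ be the density of $w+u+j\Delta\mu$, and let $\bar p$ be their mixture. Tweedie's formula applied to $w$ gives
$$\mathbb E[z\mid x]=-\bar p'/\bar p+\Delta\mu\,\mathbb E[g\mid x].$$
Hence
$$S=\Delta\mu-\int(p_0-p_1)\frac{\bar p'}{\bar p}-\Delta\mu\int(p_1-p_0)\,\mathbb E[g\mid x].$$
The last term is $o(\Delta\mu)$, because $\|p_1-p_0\|_1\to0$. Let $\mathcal I$ be the Fisher information of $w+u$. By (4) and Proposition 3(a), with the roles of $w$ and $u$ exchanged, the first integral is $\Delta\mu\,(\mathcal I+o(1))$.

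The Cramér–Rao inequality gives $\mathcal I\ge1/(1+\Sigma_u)$, with equality only if $w+u$ is Gaussian. Dividing characteristic functions shows that $u$ would then be Gaussian. The inequality is therefore strict, and
$$\lim_{\Delta\mu\downarrow0}\frac{S}{\Delta\mu}=1-\mathcal I<\frac{\Sigma_u}{1+\Sigma_u}=\lim_{\Delta\mu\downarrow0}\frac{S_{\rm lin}}{\Delta\mu}.\qquad\blacksquare$$
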